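\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cZ}{{\cal Z}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Lower bounds on the loss of eigenvalue conditioning in rank completions of
singular pencils and quadratic matrix polynomials}
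\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times n$ pencil of normal rank $n-k$ can be made regular with the help of two $n\times k$
matrices $U$ and $V$. Kressner and Plestenjak showed that uniformly random $U,V$ multiply the
condition number of a given simple finite eigenvalue by a factor of order $k$. We study how far
this loss can be reduced by choosing $U,V$ differently, when all $r$ simple finite eigenvalues are
wanted. For a single pencil, a choice based on the eigenvectors has no loss at all. Our main result
is that this fails for two pencils that have to share $U,V$, and for one quadratic matrix
polynomial. We construct Hermitian examples on which \emph{every} choice loses a factor of order at
least $\sqrt{r\min\{k,r\}}$. This bound is optimal up to a constant for $k\ge r$ and up to
${\cal O}(\sqrt{\log r})$ in general. It also applies to single pencils under any rule that sees
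only the eigenvalues and the null spaces of the singular part. For rules that do not see the pencil,
the optimal worst-case loss has order $k\sqrt{r\log r}$. A loss of order $k$ remains unavoidable in
the worst case after $c\min\{k,r\}$ adaptive matrix-vector products or solves, for an absolute
constant $c>0$.

\medskip\noindent
{\bf Keywords} Singular pencil $\cdot$ Singular matrix polynomial $\cdot$ Eigenvalue condition
number $\cdot$ Randomized numerical method $\cdot$ Lower bound

\smallskip\noindent
{\bf Mathematics Subject Classification} 65F15 $\cdot$ 65F35 $\cdot$ 15A22 $\cdot$ 68W20
\end{abstract}

\section{Introduction}

This work concerns the limits of a family of methods for singular eigenvalue problems. Let
$P(\lambda)=A-\lambda B$ be a complex $n\times n$ pencil whose normal rank, the largest rank of
$P(\mu)$ over $\mu\in\CC$, equals $n-k$ with $k\ge1$. Its finite eigenvalues are the points at which
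the rank is smaller. Hochstenbach, Mehl, and Plestenjak~\cite{HMP19,HMP23} compute them by selecting
$U,V\in\CC^{n\times k}$ and passing to a regular pencil. This can be a modification of $P$ of rank
$k$, a bordering of $P$, or the projection
\begin{equation}\label{eq:proj}
  U_\perp^*P(\lambda)V_\perp ,
\end{equation}
where $U_\perp,V_\perp$ are orthonormal bases of $\ker U^*$ and $\ker V^*$. The projection is also
used for matrix polynomials of higher degree~\cite{HMP24}. We call the pair $(U,V)$ a
\emph{completion}.

A generic completion preserves the simple finite eigenvalues, but it multiplies the condition number
of each of them by a factor $\ell_i\ge1$. Kressner and Plestenjak~\cite{KP} showed that $\ell_i$ is
the same in the three methods, and they found its distribution for uniformly random $U,V$. Its
typical size is of order $k$. This leaves open whether the factor is a property of the methods or only
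of the way in which $U,V$ are drawn.

One completion is used for all $r$ simple finite eigenvalues, so we measure its quality by
$\max_i\ell_i$, which we call its \emph{loss}. The best possible loss depends on what is known when
$U,V$ are chosen. Table~\ref{tab:main} shows our results in terms of $n$. The theorems give the
dependence on $k$ and $r$.

\begin{table}[htb]
\centering
\caption{Smallest loss that complex completions can guarantee, with probability at least $3/4$, on
every singular input of size $n$. The normal rank is always known.}\label{tab:main}
\smallskip
\begin{tabular}{llll}\hline\rule{0pt}{2.6ex}%
Input & Information used to choose $U,V$ & Loss & Reference\\ \hline\rule{0pt}{2.8ex}%
pencil & none & $\Theta(n^{3/2}\sqrt{\log n})$ & Theorem~\ref{thm:oblivious}\\
pencil & $n/20$ adaptive products or solves & $\Omega(n)$ & Theorem~\ref{thm:query}\\
pencil & $B$, eigenvalues, singular null spaces & $\Theta(n)$ & Corollary~\ref{cor:rule}\\
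pencil & complete & $1$ & Theorem~\ref{thm:lossless}\\
two pencils, same $U,V$ & complete & $\Theta(n)$ & Theorems~\ref{thm:upper}, \ref{thm:main}\\
quadratic polynomial & complete & $\Theta(n)$ & Theorems~\ref{thm:upper}, \ref{thm:main}\\ \hline
\end{tabular}
\end{table}

The fourth row says that, for one pencil, the factor from~\cite{KP} can be removed entirely. The
main result, Theorem~\ref{thm:main}, shows how special this is. We construct a line of Hermitian
pencils that have the same eigenvalues and the same singular null spaces. Each has a completion with
loss $1$, yet two of them have no common completion with loss below a constant times
$\sqrt{r\min\{k,r\}}$. These two can be merged into one quadratic matrix polynomial. Hence, in degree
two and for $r\ge k$, a loss of order at least $k$ is intrinsic to~\eqref{eq:proj} in the worst case,
however much work is spent on choosing $U,V$.

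All statements are about first-order condition numbers of simple finite eigenvalues. We do not
analyze rounding errors, or the test that separates true from spurious eigenvalues.

\paragraph{Related work}
The reference value for the condition number comes from the perturbation theory in~\cite{DDM} and the
weak condition numbers in~\cite{LN,KS}. The closest work is~\cite{KP}, from which we take the
factorization of $\ell_i$ into a right and a left part, and the distribution of these parts. That
analysis treats one eigenvalue and the uniform distribution. We are not aware of earlier lower bounds
on this loss that hold for all completions. Meerbergen and Wang~\cite{MW} choose a border during an LU
factorization of $A-\mu B$. Such a rule reads the matrix entries, so the first three rows of
Table~\ref{tab:main} do not cover it.

Several of our tools are known. The upper bound in Section~\ref{sec:upper} rests on Ball's complex
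plank theorem~\cite{Ball}, in the extremal form due to Ortega-Moreno~\cite{OM} and to Glazyrin,
Karasev, and Polyanskii~\cite{GKP}. See~\cite{Noethen} for earlier quantitative results on common
complements of subspaces. Evenly spread vectors in two dimensions, and the resulting gap between the
real and the complex case, appear in the study of semidefinite relaxations~\cite{LSTZ}.
Section~\ref{sec:random} uses Yao's averaging argument~\cite{Yao} and unitarily invariant inputs, a
standard device in matrix-vector lower bounds; see, e.g.,~\cite{BHSW}.

\paragraph{Outline}
Section~\ref{sec:prelim} defines the loss, and Section~\ref{sec:upper} constructs good completions.
Section~\ref{sec:lower} proves the main lower bound. Section~\ref{sec:random} treats rules with little
or no access to the pencil. Section~\ref{sec:examples} gives two explicit examples, one of which
compares the best real and the best complex completion.

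\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a standard basis vector, and $M^+$
is the Moore--Penrose inverse of $M$.

\subsection{Null spaces and eigenvectors}

Let $P$ be an $n\times n$ matrix polynomial of degree $d$ and normal rank $n-k$, where $1\le k<n$. Its
\emph{singular null spaces} at $\mu\in\CC$ are
\[
  \cX(\mu)=\{z(\mu): z\in\CC[\lambda]^n,\ Pz\equiv0\},\qquad
  \cY(\mu)=\{\overline{z(\mu)}: z\in\CC[\lambda]^n,\ z^TP\equiv0\}.
\]
The following facts are consequences of the Smith form; see~\cite[Sect.~3]{LN}. Both spaces have
dimension $k$. They equal $\ker P(\mu)$ and $\ker P(\mu)^*$ unless $\mu$ is an eigenvalue. For
$x\in\ker P(\mu)$ and $y\in\ker P(\mu)^*$,
\begin{equation}\label{eq:vanish}
  y^*P'(\mu)x=0\qquad\text{if }x\in\cX(\mu)\text{ or }y\in\cY(\mu).
\end{equation}
A finite eigenvalue $\mu$ is simple if and only if $\dim\ker P(\mu)=k+1$ and $y^*P'(\mu)x\ne0$ for
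some such $x,y$.

Let $\lambda_1,\dots,\lambda_r$ be the simple finite eigenvalues, where we always assume $r\ge1$. Let
$X_i,Y_i$ be orthonormal bases of $\cX(\lambda_i),\cY(\lambda_i)$. Extend them to orthonormal bases
$[X_i\ x_i]$ of $\ker P(\lambda_i)$ and $[Y_i\ y_i]$ of $\ker P(\lambda_i)^*$. As in~\cite{LN,KP}, the
sensitivity of $\lambda_i$ is measured by the reciprocal of
\[
  \gamma(\lambda_i)=|y_i^*P'(\lambda_i)x_i|\,\big(1+|\lambda_i|^2+\dots+|\lambda_i|^{2d}\big)^{-1/2}.
\]
For a regular polynomial, the same formula with unit eigenvectors gives the reciprocal of the usual
absolute condition number.

\subsection{The loss of a completion}

A \emph{completion} is a pair $U,V\in\CC^{n\times k}$ of matrices of rank $k$. Only their ranges
matter. Put
\begin{equation}\label{eq:alpha}
  \alpha_i=\min\{|x_i^*w|:\ w\in\ker P(\lambda_i),\ V^*w=0,\ \|w\|=1\},
\end{equation}
and define $\beta_i$ in the same way from $y_i$, $\ker P(\lambda_i)^*$, and $U$. If $V^*X_i$ is
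singular, then $\alpha_i=0$, and likewise for $\beta_i$. When the inverses exist, let
\[
  \Pi_i=I-X_i(V^*X_i)^{-1}V^*,\qquad \Pi_i'=I-Y_i(U^*Y_i)^{-1}U^*.
\]
Thus $\Pi_i$ projects onto $\ker V^*$ along $\cX(\lambda_i)$. The vectors $w$ in~\eqref{eq:alpha} are
then multiples of $\Pi_ix_i$, and $x_i^*\Pi_ix_i=1$. Hence
\begin{equation}\label{eq:oblique}
  \alpha_i=1/\|\Pi_ix_i\|,\qquad \beta_i=1/\|\Pi_i'y_i\|.
\end{equation}
For pencils and generic $U,V$, the formula in the next lemma is from~\cite[Sect.~4]{KP}. We include a
proof because we need it for all completions and all degrees.

\begin{lemma}\label{lem:factor}
The number $\lambda_i$ is a simple root of $\det(U_\perp^*P(\lambda)V_\perp)$ if and only if
$\alpha_i\beta_i\ne0$. In that case its reciprocal condition number as an eigenvalue
of~\eqref{eq:proj} is $\alpha_i\beta_i\gamma(\lambda_i)$.
\end{lemma}
\begin{proof}
Let $w,w'$ attain the minima that define $\alpha_i,\beta_i$. Then $V_\perp^*w$ and $U_\perp^*w'$ are
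unit right and left null vectors of~\eqref{eq:proj} at $\lambda_i$. By~\eqref{eq:vanish},
\[
  |w'^*P'(\lambda_i)w|=\alpha_i\beta_i\,|y_i^*P'(\lambda_i)x_i|.
\]
By Jacobi's formula, $\lambda_i$ is a simple root exactly when this number is nonzero and the null
space of~\eqref{eq:proj} at $\lambda_i$ is a line. The first condition implies the second. Indeed, if
$V^*z=0$ and $P(\lambda_i)z=Uc$, then $Y_i^*Uc=0$. So $c=0$, and $z$ is a multiple of $\Pi_ix_i$.
\end{proof}

\begin{definition}
Let $\ell_i=1/(\alpha_i\beta_i)\in[1,\infty]$. The \emph{loss} of the completion is
$\loss(P;U,V)=\max_i\ell_i$. For a finite family ${\cal F}$ of matrix polynomials with the same $n$
and $k$, we put $\loss({\cal F};U,V)=\max_{P\in{\cal F}}\loss(P;U,V)$. For a family, $r$ is the sum of
the numbers of simple finite eigenvalues of its members, and $i$ runs over all of these eigenvalues.
\end{definition}

For pencils, the same factors $\ell_i$ occur in the modification and bordering
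methods~\cite[Sect.~3]{KP}, so our bounds for pencils concern all three methods.

If $\range V$ is uniformly distributed among the complex $k$-dimensional subspaces, then the null
space of $V^*[X_i\ x_i]$ is a uniformly distributed line in $\CC^{k+1}$. Hence
$\alpha_i^2\sim\mathrm{Beta}(1,k)$, as shown in~\cite[Sect.~4.2]{KP}. In particular,
\begin{equation}\label{eq:beta}
  \PP(\alpha_i^2\le s)=1-(1-s)^k\le ks\quad(0\le s\le1),\qquad \EE[\alpha_i^2]=\frac1{k+1}.
\end{equation}

\section{Completions with small loss}\label{sec:upper}

\subsection{A single pencil}

\begin{theorem}\label{thm:lossless}
Every singular pencil $A-\lambda B$ has a completion with loss $1$. More precisely, let $(U_0,V_0)$ be
any completion with finite loss, for example a generic one. Then the loss is $1$ for
\[
  U=(I-BS)U_0,\qquad V=(I-SB)^*V_0,\qquad\text{where}\quad
  S=\sum_{j=1}^r\frac{x_jy_j^*}{y_j^*Bx_j}.
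\]
If $A,B,U_0,V_0$ are real, then so are $U,V$.
\end{theorem}
\begin{proof}
If $(A-\lambda_iB)z=0$ and $j\ne i$, then $0=y_j^*(A-\lambda_iB)z=(\lambda_j-\lambda_i)y_j^*Bz$.
Together with~\eqref{eq:vanish}, this gives $SBx_i=x_i$ and $SBX_i=0$. Therefore $V^*x_i=0$, and
$V^*X_i=V_0^*X_i$ is invertible. So $V$ has rank $k$ and $\alpha_i=1$. In the same way,
$y_i^*BS=y_i^*$ and $Y_i^*BS=0$, so $U$ has rank $k$ and $\beta_i=1$. For real $A,B$, complex
conjugation permutes the terms of $S$.
\end{proof}

The construction uses the eigenvectors, so it should be read as an existence result. It shows that a
lower bound for a single pencil must restrict how $U,V$ are chosen.

\subsection{Families and matrix polynomials}

We use the following case of~\cite[Theorem~1.10]{GKP}; see also~\cite[Theorem~1.2 and
Remark~2.1]{GKP2}.

\begin{theorem}[\cite{GKP}]\label{thm:plank}
Let $v_1,\dots,v_r\in\CC^2$ be unit vectors, and let $p_1,\dots,p_r>0$ have sum $1$. If $\zeta$
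maximizes $\prod_i|v_i^*\zeta|^{p_i}$ on the unit sphere, then $|v_i^*\zeta|^2\ge p_i$ for all $i$.
\end{theorem}

A determinant is linear in each row, so this applies to one column of $V$ at a time.

\begin{lemma}\label{lem:weights}
Let $p_1,\dots,p_r>0$ have sum $1$, and let $V$ maximize $\prod_i|\det(V^*X_i)|^{p_i}$ subject to
$V^*V=I$. Then $\alpha_i^2\ge p_i$ for all $i$. The same holds for $U$, $Y_i$, and $\beta_i$.
\end{lemma}
\begin{proof}
The maximum is positive, so we can write $X_i(V^*X_i)^{-1}=V+V_\perp T_i$. In the basis
$[V\ V_\perp]$, the matrix of $\Pi_i$ is
$\left[\begin{smallmatrix}0&0\\-T_i&I\end{smallmatrix}\right]$. Thus
$\alpha_i^{-2}\le\|\Pi_i\|^2=1+\|T_i\|^2$.

Fix $j$ and unit vectors $a,b$ with $b^*T_ja=\|T_j\|$. For a unit vector $\zeta\in\CC^2$, the matrix
\[
  V(\zeta)^*=(I-aa^*)V^*+a\,(\zeta_1a^*V^*+\zeta_2b^*V_\perp^*)
\]
has orthonormal rows, and $\det(V(\zeta)^*X_i)=(\zeta_1+\zeta_2\,b^*T_ia)\det(V^*X_i)$. Hence
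$\zeta=(1,0)$ maximizes $\prod_i|\zeta_1+\zeta_2\,b^*T_ia|^{p_i}$ on the unit sphere.
Theorem~\ref{thm:plank} gives $1/(1+\|T_j\|^2)\ge p_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let ${\cal F}$ be a finite family of $n\times n$ matrix polynomials of any degrees and of normal rank
$n-k$, with $r$ simple finite eigenvalues in total. There is a complex completion with
\[
  \loss({\cal F};U,V)\le\min\Big\{r,\ \sqrt{2kr(1+\ln 2r)}\Big\}.
\]
The bound $r$ is achieved by a completion that depends only on the spaces $\cX(\lambda_i)$ and
$\cY(\lambda_i)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:weights} with $p_i=1/r$ on both sides gives the bound $r$ and the last claim.

For the other bound, draw $V$ uniformly at random. By~\eqref{eq:beta}, we have
$\max_i\alpha_i^{-2}\le2kr$ with probability at least $1/2$. Moreover,
\[
  \EE\big[\min\{\alpha_i^{-2},2kr\}\big]\le\int_0^{2kr}\min\{1,k/s\}\,\mathrm ds=k(1+\ln2r).
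\]
The sum of these $r$ truncated variables exceeds twice its mean with probability less than $1/2$. So
some $V$ satisfies $\Sigma:=\sum_i\alpha_i^{-2}\le2kr(1+\ln2r)$. Now choose $U$ by
Lemma~\ref{lem:weights} with $p_i=\alpha_i^{-2}/\Sigma$. Then $\alpha_i^2\beta_i^2\ge1/\Sigma$ for
all $i$.
\end{proof}

\section{Lower bounds for all completions}\label{sec:lower}

In this section we fix integers $k,m\ge1$ and put
\[
  \nu=\sqrt{m\min\{k,m\}}\le m,\qquad n=k+4m+2 .
\]

To see the idea, suppose that the null spaces at $m$ eigenvalues were all the same space $\CC^{k+1}$,
on both sides, with $\cX(\lambda_i)=\cY(\lambda_i)=f_i^\perp$ for unit vectors $f_i$. A completion
would then select just two unit vectors $w,w'\in\CC^{k+1}$, and we would have
$\alpha_i\beta_i=|f_i^*w|\,|f_i^*w'|$. For suitable $f_i$, one of these products is always small.
No pencil behaves like this, by Theorem~\ref{thm:lossless}: its null vectors have further coordinates,
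which a completion can exploit. We add eigenvalues that penalize the use of some of these
coordinates, and we control the others by comparing two pencils.

\subsection{Preliminary results}

\begin{lemma}\label{lem:net}
There are unit vectors $f_1,\dots,f_m\in\CC^{k+1}$ such that all unit vectors $w,w'\in\CC^{k+1}$
satisfy $\min_i|f_i^*w|\,|f_i^*w'|\le4/\nu$.
\end{lemma}
\begin{proof}
Let $b=\lceil\min\{k,m\}/2\rceil$ and $q=\lfloor m/b\rfloor$. Then $2b\le k+1$ and $q\ge m/(2b)$.

The sine of the angle is a metric on the lines of $\CC^2$, and a ball of radius $\rho\le1$ has
normalized area $\rho^2$. Take a maximal set of lines with pairwise distances greater than
$2/\sqrt q$. The balls of radius $1/\sqrt q$ around them are disjoint, so the set has at most $q$
elements. For each of these lines, take a unit vector orthogonal to it. By maximality, every
$a\in\CC^2$ satisfies $|f^*a|\le2\|a\|/\sqrt q$ for one of these vectors $f$.

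Place a copy of these vectors in each of $b$ mutually orthogonal planes of $\CC^{k+1}$, and repeat
vectors until there are $m$ of them. Let $w_j,w_j'$ be the components of $w,w'$ in the $j$th plane. By
the Cauchy--Schwarz inequality, $\|w_j\|\,\|w_j'\|\le1/b$ for some $j$. A suitable $f_i$ in that plane
gives
\[
  |f_i^*w|\,|f_i^*w'|\le\frac2{b\sqrt q}\le\frac{2\sqrt2}{\sqrt{bm}}\le\frac4\nu.\qedhere
\]
\end{proof}

Let $F=[f_1\ \cdots\ f_m]$, $D=\diag(1,\dots,m)$, and $\eta=1/(100m^4)$. Choose $h\in\CC^{k+1}$ with
$\|h\|\le1$ such that
\[
  h^*\ne\sum_{j=1}^m\frac{f_j^*}{j-\mu}\qquad\text{for all }\mu\in\CC\setminus\{1,\dots,m\}.
\]
This is possible because the excluded vectors form a curve in a space of complex dimension at least
two. With $\mathbf 1$ the vector of ones, define the $(m+1)\times(k+1+m)$ pencil
\[
  K(\lambda)=\begin{bmatrix}\eta F^*&D-\lambda I_m\\ \eta h^*&\mathbf 1^T\end{bmatrix}.
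\]
We write vectors in $\CC^{k+1+m}$ as $(a,s)$ with $a\in\CC^{k+1}$ and $s\in\CC^m$.

\begin{lemma}\label{lem:K}
The matrix $K(\mu)$ has full row rank for every $\mu\in\CC$. If $i\in\{1,\dots,2m\}$ and
$(a,s)\in\ker K(i)$, then $\|s\|\le2m\eta\|a\|$. If also $i\le m$, then $f_i^*a=0$.
\end{lemma}
\begin{proof}
Suppose that $[c_1\ \cdots\ c_m\ c_0]K(\mu)=0$. Then $c_j(j-\mu)+c_0=0$ for all $j$, and
$\sum_jc_jf_j^*+c_0h^*=0$. If $\mu\notin\{1,\dots,m\}$, the choice of $h$ forces $c_0=0$, and then all
$c_j$ vanish. If $\mu=i\le m$, the $i$th equation gives $c_0=0$. Then $c_j=0$ for $j\ne i$, and
$c_if_i^*=0$ gives $c_i=0$.

Now let $(a,s)\in\ker K(i)$. Row $j$ reads $\eta f_j^*a+(j-i)s_j=0$, so $|s_j|\le\eta\|a\|$ for
$j\ne i$. If $i\le m$, row $i$ gives $f_i^*a=0$, and the last row gives $|s_i|\le m\eta\|a\|$. The
bound on $\|s\|$ follows.
\end{proof}

For $i=1,\dots,2m$ we define a unit vector $g_i$ orthogonal to $\ker K(i)$. For $i\le m$ let
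$g_i=(f_i,0)$. For $j\le m$ let $g_{m+j}$ be the normalized orthogonal projection of $(0,e_j)$ onto
$(\ker K(m+j))^\perp$. This projection is nonzero by Lemma~\ref{lem:K}.

\subsection{A line of Hermitian pencils}

Let $\Lambda=\diag(1,\dots,2m)$ and $C=-[K(1)g_1\ \cdots\ K(2m)g_{2m}]$. For $t\in\RR$, consider the
$n\times n$ pencil with Hermitian coefficients
\begin{equation}\label{eq:Pt}
  P_t(\lambda)=A_t-\lambda B=
  \begin{bmatrix}0&0&K(\bar\lambda)^*\\0&\Lambda-\lambda I&tC^*\\K(\lambda)&tC&0\end{bmatrix}.
\end{equation}
The diagonal blocks have sizes $k+1+m$, $2m$, and $m+1$. The matrix $B$ does not depend on $t$, and
$\|B\|=1$. We identify $u\in\CC^{k+1+m}$ with $(u,0,0)\in\CC^n$.

\begin{lemma}\label{lem:Pt}
The pencil $P_t$ has normal rank $n-k$, and $\cX(\mu)=\cY(\bar\mu)=\ker K(\mu)$ for all $\mu$ and $t$.
Its finite eigenvalues are $\lambda_i=i$ for $i=1,\dots,2m$. They are simple, with
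\[
  x_i=y_i=\frac{(tg_i,\,e_i,\,0)}{\sqrt{1+t^2}},\qquad y_i^*Bx_i=\frac1{1+t^2}.
\]
\end{lemma}
\begin{proof}
The matrix $K(\bar\mu)^*$ is injective. Hence $(u,p,v)\in\ker P_t(\mu)$ if and only if
\[
  v=0,\qquad(\Lambda-\mu I)p=0,\qquad K(\mu)u+tCp=0 .
\]
For $\mu\notin\{1,\dots,2m\}$, the solutions form the $k$-dimensional space $\ker K(\mu)$. Every
polynomial null vector therefore has $p=0$ and $v=0$. So $\cX(\mu)\subseteq\ker K(\mu)$ for all $\mu$,
with equality by dimension. For $\mu=i$ there is one more solution, $(tg_i,e_i,0)$, and it is
orthogonal to $\ker K(i)$. The claims on the left follow from $P_t(\mu)^*=P_t(\bar\mu)$. Only the
middle block of $B$ contributes to $y_i^*Bx_i$.
\end{proof}

In particular, the projections $\Pi_i,\Pi_i'$ associated with a completion do not depend on $t$. The
next proposition is the central estimate.

\begin{proposition}\label{prop:core}
Let $(U,V)$ be a completion such that $V^*X_i$ and $U^*Y_i$ are invertible for $i=1,\dots,2m$. Then
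\[
  \theta:=\max_{1\le i\le2m}\|\Pi_ig_i\|\,\|\Pi_i'g_i\|\ge\frac{\nu}{4.08}.
\]
\end{proposition}
\begin{proof}
Since $\nu\le m$, we may assume $\theta\le m$. We have $g_i^*\Pi_ig_i=g_i^*\Pi_i'g_i=1$, so all norms
in the definition of $\theta$ lie between $1$ and $m$. The space $W=\ker V^*\cap\CC^{k+1+m}$ has
dimension $m+1$, and each $\Pi_i$ maps $\CC^{k+1+m}$ into $W$. Let $\Gamma(a,s)=s$.

We first use the eigenvalues $m+1,\dots,2m$ to bound a right inverse of $\Gamma$ on $W$. Put
$w_j=\Pi_{m+j}(0,e_j)$ for $j\le m$. This is a multiple of $\Pi_{m+j}g_{m+j}$ with a coefficient of
modulus at most one, so $\|w_j\|\le m$. The difference $w_j-(0,e_j)=(a,s)$ lies in $\ker K(m+j)$, and
$\|a\|\le\|w_j\|$. Lemma~\ref{lem:K} gives $\|\Gamma w_j-e_j\|\le2m^2\eta$. Hence
$J=[w_1\ \cdots\ w_m]$ satisfies
\[
  \|J\|\le m^{3/2},\qquad\|\Gamma J-I\|\le2m^{5/2}\eta\le\tfrac12 .
\]
The map $R=J(\Gamma J)^{-1}$ takes values in $W$, with $\Gamma R=I$ and $\|R\|\le2m^{3/2}$. It follows
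that $W\cap\ker\Gamma$ is a line. Let $(w,0)$ be a unit vector on it.

We now show that $\Pi_ig_i$ is close to this line for every $i\le m$. Write
$\xi=\Pi_ig_i=(f_i+a,s)$ with $(a,s)\in\ker K(i)$. By Lemma~\ref{lem:K}, $a$ is orthogonal to $f_i$,
and so $\|\Gamma\xi\|\le2m\eta\|a\|\le2m\eta\|\xi\|$. The vector $\xi-R\Gamma\xi$ lies on the line.
Thus the distance from $\xi$ to the line is at most $\rho\|\xi\|$, where
\[
  \rho=4m^{5/2}\eta\le0.04/m .
\]
Split $\xi$ into its orthogonal projection onto the line and a remainder. This gives
$1=g_i^*\xi\le(|f_i^*w|+\rho)\|\xi\|$.

The same argument for $U$ yields a unit vector $w'\in\CC^{k+1}$. For all $i\le m$ we obtain
\[
  \frac1{\|\Pi_ig_i\|}\le\min\{1,|f_i^*w|+\rho\},\qquad
  \frac1{\|\Pi_i'g_i\|}\le\min\{1,|f_i^*w'|+\rho\}.
\]
The product of the two right-hand sides is at most $|f_i^*w|\,|f_i^*w'|+2\rho$. By
Lemma~\ref{lem:net}, $1/\theta\le4/\nu+0.08/m\le4.08/\nu$.
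\end{proof}

\subsection{Bounds for pairs, triples, and quadratic polynomials}

Put $T=5m$ and $E(\lambda)=\frac T2(I+\lambda\Lambda^{-1/2})$. We define a quadratic matrix polynomial
with Hermitian coefficients by
\begin{equation}\label{eq:Q}
  Q(\lambda)=
  \begin{bmatrix}0&0&K(\bar\lambda^2)^*\\0&\Lambda-\lambda^2I&E(\lambda)C^*\\
  K(\lambda^2)&CE(\lambda)&0\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $k,m\ge1$, $n=k+4m+2$, and $\nu=\sqrt{m\min\{k,m\}}$. The pencils~\eqref{eq:Pt} and the quadratic
polynomial~\eqref{eq:Q} have size $n$ and normal rank $n-k$. Each $P_t$ has $2m$ finite eigenvalues
and $Q$ has $4m$, all real and simple. Every completion $U,V\in\CC^{n\times k}$ satisfies
\begin{enumerate}
\item[a)] $\loss(\{P_{-1},P_0,P_1\};U,V)\ge\nu/33$;
\item[b)] $\loss(\{P_0,P_{5m}\};U,V)\ge\nu/7$;
\item[c)] $\loss(Q;U,V)\ge\nu/7$.
\end{enumerate}
\end{theorem}
\begin{proof}
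In a) and b) we may assume that the loss is finite. Then Proposition~\ref{prop:core} applies, and we
fix an index $i$ at which $\theta$ is attained. Let $\alpha(t),\beta(t)$ be the two factors for the
eigenvalue $i$ of $P_t$. By~\eqref{eq:oblique} and Lemma~\ref{lem:Pt},
\[
  N(t):=\|\Pi_i(tg_i,e_i,0)\|=\frac{\sqrt{1+t^2}}{\alpha(t)},\qquad
  N'(t):=\|\Pi_i'(tg_i,e_i,0)\|=\frac{\sqrt{1+t^2}}{\beta(t)}.
\]
The triangle inequality gives
\begin{equation}\label{eq:triangle}
  N(t_1)+N(t_2)\ge|t_1-t_2|\,\|\Pi_ig_i\|,\qquad
  N'(t_1)+N'(t_2)\ge|t_1-t_2|\,\|\Pi_i'g_i\|.
\end{equation}

a) By~\eqref{eq:triangle}, at most one $t\in\{-1,0,1\}$ has $N(t)<\|\Pi_ig_i\|/2$, and at most one has
$N'(t)<\|\Pi_i'g_i\|/2$. For a remaining value of $t$,
\[
  \frac1{\alpha(t)\beta(t)}=\frac{N(t)N'(t)}{1+t^2}\ge\frac\theta8\ge\frac\nu{33}.
\]

b) We may assume that the loss is at most $m$, so that $N(0)\le m$ and $N'(0)\le m$. Since
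$\alpha(T)\le1$, \eqref{eq:triangle} yields
\[
  \|\Pi_ig_i\|\le\frac{N(T)+m}T\le\frac{\sqrt{1+T^2}+m}{T\,\alpha(T)}\le\frac{1.22}{\alpha(T)}.
\]
Likewise $\|\Pi_i'g_i\|\le1.22/\beta(T)$. Hence $1/(\alpha(T)\beta(T))\ge\theta/1.49\ge\nu/7$.

c) The null vectors $(u,p,v)$ of $Q(\mu)$ are given by
\[
  v=0,\qquad(\Lambda-\mu^2I)p=0,\qquad K(\mu^2)u+CE(\mu)p=0 .
\]
As in Lemma~\ref{lem:Pt}, the normal rank is $n-k$, we have $\cX(\mu)=\cY(\bar\mu)=\ker K(\mu^2)$, and
the finite eigenvalues are $\pm\sqrt j$ for $j=1,\dots,2m$. Note that $E(\sqrt j)e_j=Te_j$ and
$E(-\sqrt j)e_j=0$. So $Q$ has the same null spaces and singular null spaces at $\sqrt j$ as $P_T$ has
at $j$, and the same at $-\sqrt j$ as $P_0$ has at $j$. The corresponding eigenvectors satisfy
$|y^*Q'(\pm\sqrt j)x|=2\sqrt j/(1+t^2)\ne0$ with $t=T$ or $t=0$, so the eigenvalues are simple.
Therefore $\loss(Q;U,V)=\loss(\{P_0,P_T\};U,V)$, and b) applies.
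\end{proof}

\begin{remark}
The examples involve only polynomially small quantities. In a) we have $\|B\|=1$ and
$|y_i^*Bx_i|\ge1/2$. In b) and c) we have $|y_i^*P'(\lambda_i)x_i|\ge1/(26m^2)$. In all three cases
the singular block $K$ contains the parameter $\eta$, which has order $m^{-4}$.
\end{remark}

Part a) has a consequence for single pencils. A \emph{null space rule} assigns to each singular pencil
a probability distribution on completions that depends only on $B$, on the finite eigenvalues and
their multiplicities, and on the maps $\mu\mapsto\cX(\mu)$ and $\mu\mapsto\cY(\mu)$. This includes any
construction from the null spaces of $A-\mu B$ at shifts $\mu$ that are not eigenvalues, from minimal
bases, or from the minimal reducing subspaces.

\begin{corollary}\label{cor:rule}
For every null space rule and all $k,m\ge1$, there is $t\in\{-1,0,1\}$ such that the loss of the rule
on $P_t$ is at least $\nu/33$ with probability at least $1/3$. On the other hand, there is a
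deterministic null space rule with loss at most $r$ on every singular pencil.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:Pt}, the rule uses the same distribution for the three pencils. The first claim
follows from Theorem~\ref{thm:main}~a), and the second from Theorem~\ref{thm:upper}.
\end{proof}

\paragraph{Summary}
In Theorem~\ref{thm:main} the total number of eigenvalues is $r=4m$ or $r=6m$, so
$\nu\ge\frac16\sqrt{r\min\{k,r\}}$. Theorem~\ref{thm:upper} matches this lower bound up to a constant
if $k\ge r$, and up to ${\cal O}(\sqrt{\log r})$ for all $k$. For a given $n\ge7$, take
$m=\lfloor(n-2)/5\rfloor$ and $k=n-4m-2\ge m$. Then the optimal loss for the worst quadratic
polynomial of size $n$, and for the worst pair of pencils, lies between $\frac17\lfloor(n-2)/5\rfloor$
and $2n$.

\section{Lower bounds for randomized rules}\label{sec:random}

In this section $\Lambda$ is the diagonal matrix of the $r$th roots of unity, and $\Omega_1,\Omega_2$
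are independent Haar distributed unitary matrices. We use the identity
\begin{equation}\label{eq:rotate}
  \loss(\Omega_1^*P\Omega_2;U,V)=\loss(P;\Omega_1U,\Omega_2V).
\end{equation}

\subsection{Rules that do not see the pencil}

Part a) of the next theorem is a union bound over the distribution found in~\cite{KP}. Part b) shows
that this bound is sharp, including the logarithm, already in size $n={\cal O}(k+r)$. It also shows
that no other distribution improves the order, even if $U$ and $V$ are dependent.

\begin{theorem}\label{thm:oblivious}
For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following holds for all
$k,r\ge1$, with $\omega=k\sqrt{r(1+\ln r)}$.
\begin{enumerate}
\item[a)] Let $U,V$ be independent, complex, and uniformly distributed. On every $n\times n$ pencil of
normal rank $n-k$ with $r$ simple finite eigenvalues, the loss is at most $C_\delta\omega$ with
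probability at least $1-\delta$.
\item[b)] Let $n=k+3r-2$. For every distribution of $(U,V)$, there is such a pencil on which the loss
is at least $c_\delta\omega$ with probability at least $1-\delta$. It has $\|A\|=\|B\|=1$ and
$\gamma(\lambda_i)=1/\sqrt2$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $u,u'$ are independent and uniform on $[0,1]$, then
$\PP(uu'\le\tau)=\psi(\tau):=\tau(1-\ln\tau)$ for $0<\tau\le1$. Put $l=1+\ln r$ and $\tau=a/(rl)$.
Since $1-\ln\tau=l+\ln l-\ln a$, we have
\begin{equation}\label{eq:psi}
  r\psi(\tau)\le a(2-\ln a)\quad(0<a\le1),\qquad
  r\psi(\tau)\ge\frac a{1+\ln a}\quad(1\le a\le rl).
\end{equation}
The second bound uses $1-\ln\tau\ge\max\{1,l-\ln a\}\ge l/(1+\ln a)$.

a) By~\eqref{eq:beta}, the independent variables $k\alpha_i^2$ and $k\beta_i^2$ stochastically
dominate $u$ and $u'$. So the loss exceeds $k/\sqrt\tau=\omega/\sqrt a$ with probability at most
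$r\psi(\tau)$. This is at most $\delta$ for a sufficiently small $a=a(\delta)$.

b) Let $L(\lambda)=[0\ I_{r-1}]-\lambda[I_{r-1}\ 0]$, of size $(r-1)\times r$, and let
\[
  P(\lambda)=\diag\big(0_{(k-1)\times(k-1)},\,L(\lambda),\,L(\lambda)^T,\,\Lambda-\lambda I_r\big).
\]
This pencil has the stated size, normal rank, norms, and values $\gamma(\lambda_i)$. Whatever the
distribution of $(U,V)$, the ranges of $\Omega_1U$ and $\Omega_2V$ are independent and uniform.
By~\eqref{eq:rotate} and averaging over $\Omega_1,\Omega_2$, it suffices to prove the bound for $P$
with independent uniform $U,V$.

We have $X_i=[Z\ z_i]$, where $Z=[e_1\ \cdots\ e_{k-1}]$ and $z_i$ has the entries
$r^{-1/2}(1,\lambda_i,\dots,\lambda_i^{r-1})$ in the columns of the block $L$. The $\lambda_i$ are the
$r$th roots of unity, so the columns of $Z$ and all the $z_i$ and $x_i$ form an orthonormal set. Write
$\ker V^*=\ker G$ with a standard complex Gaussian matrix $G\in\CC^{k\times n}$. Then $H=GZ$ and the
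matrices $G_i=G[z_i\ x_i]$ are independent standard Gaussian matrices.

Condition on $H$, and let $h$ be a unit vector orthogonal to its range. Let $\zeta_i\in\CC^2$ be a
unit null vector of $h^*G_i$. The vector $[z_i\ x_i]\zeta_i-ZH^+G_i\zeta_i$ lies in
$\ker P(\lambda_i)\cap\ker G$. Hence, almost surely,
\[
  \alpha_i^2=u_ib_i,\qquad u_i=|e_2^*\zeta_i|^2,\qquad b_i=\big(1+\|H^+G_i\zeta_i\|^2\big)^{-1}.
\]
For $k=1$ the matrices $Z,H$ are empty and $b_i=1$. Given $H$, the $u_i$ are independent and uniform on
$[0,1]$. The matrices $h^*G_i$ and $(I-hh^*)G_i$ are independent. So, given $H$ and all $\zeta_i$, the
vectors $G_i\zeta_i$ are independent standard Gaussian vectors in $\range H$. It follows that
$(u_i)_i$ is independent of $(b_i)_i$, and~\eqref{eq:beta} gives $\EE[b_i]=2/(k+1)$. In the same way
$\beta_i^2=u_i'b_i'$, independently of the variables on the right.

Let $s=16/\delta$, and call $i$ good if $b_ib_i'\le s/k^2$. By Markov's inequality, each index fails
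to be good with probability at most $4/s$. A second application shows that at least $r/2$ indices are
good with probability at least $1-8/s=1-\delta/2$. Condition on values of the $b_i,b_i'$ for which
this happens. Choose $a=a(\delta)\ge1$ with $a/(1+\ln a)\ge2\ln(2/\delta)$. The probability that no
good index has $u_iu_i'\le\tau$ is zero if $\tau\ge1$. Otherwise it is at most
$e^{-r\psi(\tau)/2}\le\delta/2$, by~\eqref{eq:psi}. A good index with $u_iu_i'\le\tau$ has
$\ell_i^2\ge k^2/(s\tau)=\omega^2/(sa)$.
\end{proof}

\subsection{Rules that use matrix-vector products and solves}

A \emph{query} selects a matrix $M=aA+bB$ with $a,b\in\CC$ and a vector $v$, and asks for one of $Mv$,
$M^*v$, $M^+v$, or $(M^+)^*v$. Queries may be random and may depend on earlier answers. With $2n$
queries one can read the pencil and then apply Theorem~\ref{thm:lossless}.

\begin{theorem}\label{thm:query}
Let $n=k+r$ and $P(\lambda)=\diag(0_{k\times k},\Lambda-\lambda I_r)$. Consider a randomized algorithm
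that returns a completion after at most $q$ queries, where $q\le k/2$ and $q<r/8$. There is a pencil
unitarily equivalent to $P$ on which its loss satisfies
\[
  \PP(\loss\le\delta k)\le16\delta^2\qquad\text{for all }\delta>0 .
\]
\end{theorem}
\begin{proof}
Run the algorithm on $\Omega_1^*P\Omega_2$. By averaging and Markov's inequality, it suffices to prove
$\EE[\loss^{-2}]\le16/k^2$, and for this we may fix the random choices of the algorithm.

Each query can be answered by one product with $\Omega_1$ or $\Omega_1^*$, one product with $\Omega_2$
or $\Omega_2^*$, and one product with a known matrix. We reveal the intermediate vectors as well. By
induction on the number of products and the invariance of Haar measure, the following holds
conditionally on the revealed data. The matrices $\Omega_1,\Omega_2$ are independent. The matrix
$\Omega_2$ is known on a subspace $\cK_0$ of dimension at most $q$, and it is a uniformly distributed
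isometry from $\cK_0^\perp$ onto $(\Omega_2\cK_0)^\perp$. The analogous statement holds for
$\Omega_1$.

When the algorithm has returned $V$, choose a subspace $\cV_1\subseteq\range V\cap\cK_0^\perp$ of
dimension $k-q$. Let $\cV_2$ be its orthogonal complement in $\range V$. Reveal $\Omega_2$ on $\cV_2$
too, and put $\cK=\Omega_2(\cK_0+\cV_2)$. Then $\dim\cK\le2q$, and $\Omega_2\cV_1$ is a uniformly
distributed subspace of $\cK^\perp$. Do the same for $U$ and $\Omega_1$, and condition on all revealed
data. By~\eqref{eq:rotate}, we may now work with $P$ and the completion $(\Omega_1U,\Omega_2V)$.

For $P$, the space $\cX=\cX(\lambda_i)$ is spanned by $e_1,\dots,e_k$, and $x_i=e_{k+i}$. Let
$d_i=\dist(x_i,\cX+\cK)$. The $x_i$ are orthonormal and orthogonal to $\cX$, so
$\sum_i(1-d_i^2)\le2q$. Thus $d_i^2<1/2$ for at most $4q$ indices. Since $8q<r$, we can fix an index
$i$ for which $d_i^2\ge1/2$ and the analogous inequality holds on the left.

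Choose a subspace $\cZ\subseteq\ker P(\lambda_i)$ of dimension $k+1-q$ that is orthogonal to
$\Omega_2\cV_2$. Let $\Phi$ be the orthogonal projection onto $\cK^\perp$. For $z\in\cZ$,
\begin{equation}\label{eq:Phi}
  \|\Phi z\|\ge\dist(z,\cX+\cK)=d_i|x_i^*z|\ge|x_i^*z|/\sqrt2 .
\end{equation}
If $\Phi z=0$ for some nonzero $z\in\cZ$, then $z$ is orthogonal to $\Omega_2\cV_1$, to
$\Omega_2\cV_2$, and to $x_i$. In this case $\alpha_i=0$.

Otherwise $\Phi\cZ$ has dimension $k+1-q$. By~\eqref{eq:Phi}, there is $\varphi\in\Phi\cZ$ with
$\|\varphi\|^2\le2$ such that $x_i^*z=\varphi^*\Phi z$ on $\cZ$. The vectors in $\Phi\cZ$ that are
orthogonal to $\Omega_2\cV_1$ almost surely form a line, and this line is uniformly distributed in
$\Phi\cZ$. Let $z\in\cZ$ be such that $\Phi z$ is a unit vector on it. Then $\|z\|\ge1$, and $z$ is
orthogonal to the range of $\Omega_2V$. So $\alpha_i\le|\varphi^*\Phi z|$ by~\eqref{eq:alpha}.

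In both cases the conditional expectation of $\alpha_i^2$ is at most $2/(k+1-q)\le4/k$. The same bound
holds for $\beta_i^2$, which is conditionally independent of $\alpha_i^2$. Since
$\loss^{-2}\le\alpha_i^2\beta_i^2$, the claim follows.
\end{proof}

For these pencils the number of queries in Theorem~\ref{thm:query} has the right order. With Gaussian
vectors $v$, the space $\cX$ is almost surely determined by $r$ vectors $B^*v$, or by $k$ vectors
$v-B^+Bv$. The same is true on the left. Hence $2\min\{r,2k\}$ queries suffice for loss $1$.

\section{Examples}\label{sec:examples}

\begin{example}
If the degree is not restricted, the bound $r$ in Theorem~\ref{thm:upper} is attained exactly. For
$r\ge2$, let $p(\lambda)=\prod_{i=1}^r(\lambda-i)$, and let $a(\lambda)$ be the vector of Lagrange
polynomials for the nodes $1,\dots,r$. Its entries sum to one, so it never vanishes. The $r\times r$
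polynomial $P(\lambda)=p(\lambda)a(\lambda)a(\lambda)^T$ has degree $3r-2$, has $k=r-1$, and has the
simple finite eigenvalues $1,\dots,r$. Here $\cX(i)=\cY(i)=e_i^\perp$ and $x_i=y_i=e_i$. The matrices
$U_\perp,V_\perp$ are unit vectors $u,v$, and $\alpha_i\beta_i=|v_i|\,|u_i|$. These products sum to at
most one, so every completion has loss at least $r$.
\end{example}

\begin{example}
In~\cite{KP}, complex random matrices are recommended for real problems because they give better tail
bounds. For a pair of pencils, even the best real completion can be far worse than a complex one. For
$i=1,\dots,m$, let $\phi_i=(2i-1)\pi/(2m)-\pi/2$, $c_i=\cos\phi_i$, and $s_i=\sin\phi_i$. Consider
the real pencils of size $m+2$
\[
  P_\pm(\lambda)=
  \begin{bmatrix}-\lambda&1&\pm(c+\lambda s)^T\\0&0&\diag(s-\lambda c)\\0&0&0\end{bmatrix}.
\]
Both have $k=1$ and the simple real eigenvalues $\tan\phi_i$, with
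\[
  X_i=(c_i,s_i,0),\qquad x_i^\pm=(-s_i,c_i,\mp e_i)/\sqrt2,\qquad Y_i=e_{m+2},\qquad y_i=e_{i+1}.
\]

Let $V$ be real. If its first two entries vanish, the loss is infinite. Otherwise scale $V$ so that
they form a unit vector. Then $\epsilon:=|V^TX_i|\le\sin(\pi/(2m))$ for some $i$, and one of the two
signs gives $|V^Tx_i^\pm|^2\ge(1-\epsilon^2)/2$. For that sign,
\[
  \alpha_i^{-2}\ge1+\frac{1-\epsilon^2}{2\epsilon^2}\ge\frac1{2\epsilon^2}.
\]
So every real completion has loss at least $\sqrt2\,m/\pi$ on $\{P_+,P_-\}$.

In contrast, take $U=e_{m+2}$ and $V=e_1+\mathrm ie_2$. Then $\beta_i=1$, $|V^*X_i|=1$, and
$|V^*x_i^\pm|^2=1/2$. The loss is $\sqrt{3/2}$ for every $m$.
\end{example}

\section{Conclusions}

For one singular pencil, the factor of order $k$ found by Kressner and Plestenjak is the price of
choosing the completion with incomplete information. It disappears when the eigenvectors are known. In
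the worst case it survives a number of products and solves proportional to $\min\{k,r\}$. For
$r\ge k$, it also survives exact knowledge of the eigenvalues and the singular null spaces. For two
pencils that share a completion, and for the direct projection of a quadratic matrix polynomial, the
worst-case loss has order at least $\sqrt{r\min\{k,r\}}$ even with complete information.

Two gaps remain. For $k$ much smaller than $r$, Theorems~\ref{thm:upper} and~\ref{thm:main} differ by
a factor of order up to $\sqrt{\log r}$, and we do not know which of them is sharp. We also do not know
whether a few adaptive queries can reduce the worst-case loss from $k\sqrt{r\log r}$ to the order $k$
of Theorem~\ref{thm:query}.

\end{document}
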